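# ADAPTIVE WAVELET METHODS FOR ELLIPTIC VARIATIONAL INEQUALITIES: A SHORT PROOF OF THE COMPLEXITY THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Rometsch and Urban on their adaptive projected Richardson scheme. Suppose that the Richardson step is contractive, that a bound for the norm of the solution is known, and that the subroutines meet their tolerances. Then the scheme reaches any accuracy $\varepsilon$. If the solution has best $N$-term rate $s$, the output has $\mathcal O(\varepsilon^{-1/s})$ coefficients and bounded weak $\ell_\tau$-norm, $1/\tau=s+1/2$. If, as in the original theorem, the routines for the right-hand side, the operator and the projection also obey admissible support and cost bounds, the work is $\mathcal O(\varepsilon^{-1.75/s})$. One counting lemma replaces all weak $\ell_\tau$ stability estimates, which are therefore no longer needed as hypotheses.

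*2020 Mathematics Subject Classification.* 65T60, 65K15, 41A25.

*Key words and phrases.* Variational inequalities, adaptive wavelet methods, best $N$-term approximation.

## 1. Introduction

Obstacle problems, plasticity and the pricing of American options lead to elliptic variational inequalities (EVIs). Their solutions often have limited smoothness even for smooth data, which makes adaptive methods attractive. Wavelet methods for such problems have been studied e.g. in [7, 9, 10]. Rometsch and Urban [10] introduced the scheme **EVISOLVE** and compared it with the best $N$-term approximation of the solution. Their main result, [10, Theorem 6.11], bounds the error and, for admissible subroutines, the support, the weak $\ell_\tau$-norm and the cost of the output.

In this paper, we give a shorter proof of that theorem. The scheme and its original analysis follow Cohen, Dahmen and DeVore [3, 4, 5]. One proves a coarsening theorem in weak $\ell_\tau$, requires every subroutine to be stable in that space, and carries norm, support and cost bounds together from one outer step to the next. Parts of this argument have been simplified before. The short support count for coarsening that we use is known, see [2, Theorem 4.9.1], [11, Proposition 3.2] and [1, Theorem 6.1]. It is also known that the stability of the approximate application of a linear operator follows from its support bound, [6, 11]. There one first shows that the exact operator preserves the approximation class, and then compares the computed vector with the exact image.

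The idea here is to compare a computed vector with the vector that stood *at the same place in an earlier outer step*. These vectors converge geometrically, and the earlier ones have smaller support bounds. Hence they are sparse approximations of the later ones, and counting entries gives a uniform weak $\ell_\tau$ bound (Lemma 4.5). Comparison with a sparser vector is a classical device, cf. [3, 11]. Used in this way, it requires no knowledge of the limit or of the routine that produced the vector. It replaces the norm estimate of the coarsening theorem, the stability estimates of the other three routines, and the mapping properties of the operator and the projection. The cost estimate becomes an induction over the fixed number of inner steps.

The resulting Theorem 4.6 has the conclusions of [10, Theorem 6.11] under fewer hypotheses. It assumes a contractive Richardson step, a valid initial error bound and accurate routines. The support and norm bounds need only the approximation rate of the solution in addition. Admissibility enters only in the operation count, where it is a hypothesis, as in [10]. For the right-hand side it includes compressibility of the data. The proof in [10] infers this from the sparsity of the solution, but Remark 4.7 shows that it has to be assumed.

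Sections 2 and 3 fix the problem and its wavelet form. Section 4 contains the scheme and the complete proof, and Section 5 concludes. We write $A\lesssim B$ if $A\le cB$ with a constant $c$ independent of the target accuracy and of the outer iteration index.

## 2. Variational Inequalities

Let $V$ be a real separable Hilbert space, $\mathcal K\subseteq V$ non-empty, closed and convex, $A:V\to V^*$ linear, bounded and coercive, and $f\in V^*$. The EVI asks for $u\in\mathcal K$ with

$$\langle Au,v-u\rangle\ge\langle f,v-u\rangle\qquad\text{for all }v\in\mathcal K. \tag{2.1}$$

We use two textbook facts on the metric projection $P$ onto a non-empty closed convex set $C$ in a Hilbert space, [8, Chapter I]. First, $Px$ is the unique element of $C$ with $(x-Px,z-Px)\le0$ for all $z\in C$. Second, $\|Px-Py\|\le\|x-y\|$ for all $x,y$.

## 3. Wavelet Formulation

**3.1. The problem in $\ell_2$.** Let $\Psi=\{\psi_\lambda:\lambda\in\mathcal J\}$ be a wavelet basis, scaled to be a Riesz basis of $V$. From now on, $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $\ell_2=\ell_2(\mathcal J)$. Put

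$$\mathbf A=(\langle A\psi_\mu,\psi_\lambda\rangle)_{\lambda,\mu},\qquad \mathbf f=(\langle f,\psi_\lambda\rangle)_\lambda,\qquad \mathbf K=\{\mathbf v\in\ell_2:\mathbf v^T\Psi\in\mathcal K\}.$$

Then $\mathbf K$ is non-empty, closed and convex, and there are $0<c_A\le C_A$ with $(\mathbf{Av},\mathbf v)\ge c_A\|\mathbf v\|^2$ and $\|\mathbf{Av}\|\le C_A\|\mathbf v\|$. In coordinates, (2.1) asks for $\mathbf u\in\mathbf K$ with

$$(\mathbf{Au},\mathbf v-\mathbf u)\ge(\mathbf f,\mathbf v-\mathbf u)\qquad\text{for all }\mathbf v\in\mathbf K. \tag{3.2}$$

**3.2. Best $N$-term approximation.** Let $v_1^*\ge v_2^*\ge\cdots$ be the moduli of the entries of $\mathbf v\in\ell_2$ in non-increasing order. For $s>0$, $1/\tau=s+1/2$ and $N\ge0$, set

$$\sigma_N(\mathbf v)=\min_{\#\operatorname{supp}\mathbf z\le N}\|\mathbf v-\mathbf z\|,\qquad |\mathbf v|_{\ell^w_\tau}=\sup_{n\ge1}n^{1/\tau}v_n^*,\qquad \|\mathbf v\|_{\ell^w_\tau}=\|\mathbf v\|+|\mathbf v|_{\ell^w_\tau}.$$

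Since $\sigma_N(\mathbf v)^2=\sum_{n>N}(v_n^*)^2\le|\mathbf v|^2_{\ell^w_\tau}\sum_{n>N}n^{-1-2s}$, comparison with an integral gives

$$\sigma_N(\mathbf v)\le\gamma_s\,|\mathbf v|_{\ell^w_\tau}(N+1)^{-s},\qquad\gamma_s=\bigl(1+\tfrac1{2s}\bigr)^{1/2}. \tag{3.3}$$

In particular, $\|\mathbf v\|=\sigma_0(\mathbf v)\le\gamma_s|\mathbf v|_{\ell^w_\tau}$. We say that $\mathbf u$ has *rate* $s$ if

$$M:=\sup_{N\ge0}(N+1)^s\sigma_N(\mathbf u)<\infty. \tag{3.4}$$

## 4. The Adaptive Method

**4.1. Abstract iteration.** Fix $\alpha>0$ and $0<\rho<1$ with

$$\|\mathbf I-\alpha\mathbf A\|\le\rho. \tag{4.5}$$

For instance, $\alpha=c_A/C_A^2$ gives $\|\mathbf I-\alpha\mathbf A\|^2\le1-c_A^2/C_A^2$. Let $\mathbf P$ be the metric projection of $\ell_2$ onto $\mathbf K$. By its characterization, (3.2) is equivalent to

$$\mathbf u=\mathbf P\hat{\mathbf u},\qquad\hat{\mathbf u}:=\mathbf u+\alpha(\mathbf f-\mathbf{Au}). \tag{4.6}$$

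By (4.5), this is the fixed point equation of a contraction, so it has exactly one solution.

The scheme starts from a number $\varepsilon_0>0$ with $\|\mathbf u\|\le\varepsilon_0$. Testing (3.2) with any $\mathbf z\in\mathbf K$ gives $c_A\|\mathbf u-\mathbf z\|^2\le(\mathbf f-\mathbf{Az},\mathbf u-\mathbf z)$, so that

$$\|\mathbf u\|\le\|\mathbf z\|+c_A^{-1}\|\mathbf f-\mathbf{Az}\|.$$

If $\mathbf 0\in\mathbf K$, this yields the choice $\varepsilon_0=c_A^{-1}\|\mathbf f\|$ of [10]. We put $\varepsilon_j=2^{-j}\varepsilon_0$ for $j\in\mathbb Z$.

**4.2. The routines.** The following accuracy requirements are those of [10].

**Assumption 4.1.** For $\eta>0$ and finitely supported $\mathbf v$, the routines $\mathbf{RHS}[\eta]$, $\mathbf{APPLY}[\eta,\mathbf v]$ and $\mathbf{PROJECT}[\eta,\mathbf v]$ return finitely supported vectors within distance $\eta$ of $\mathbf f$, $\mathbf{Av}$ and $\mathbf{Pv}$, respectively. The routine $\mathbf{COARSE}[\eta,\mathbf v]$ sorts the entries of $\mathbf v$ by modulus and keeps the $N$ largest, where $N$ is minimal with $\sigma_N(\mathbf v)\le\eta$.

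If **COARSE** is minimal only up to a fixed factor, just the constants below change.

**Definition 4.2.** Let $s>0$ and $p>1$. A routine is *$(s,p)$-admissible* if for every $R>0$ there is a constant $C$ with the following property. Each call with tolerance $0<\eta\le\varepsilon_0$ and finitely supported input $\mathbf v$, $\|\mathbf v\|_{\ell^w_\tau}\le R$, returns at most $Cm$ nonzero entries and takes at most $Cm^p$ arithmetic and sort operations, where

$$m=\#\operatorname{supp}\mathbf v+\eta^{-1/s}.$$

For **RHS**, we read $\mathbf v=\mathbf 0$.

The support and cost bounds used for $s^*$-admissible routines in [10] imply $(s,7/4)$-admissibility at the rate $s<s^*$ under consideration. The exponent $7/4$ is the one allotted there to the projection. The proof in [10] also uses bounds for the $\ell^w_\tau$-norm of each output. Definition 4.2 contains no such requirement.

**4.3. Computable method.** Set

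$$\theta_\ell=\bigl((1+2\alpha)\ell+\rho\bigr)\rho^{\ell-1},\qquad L=\min\{\ell\in\mathbb N:\theta_\ell\le\tfrac1{10}\}.$$

Note that $\theta_0=1$ and $\theta_{\ell+1}=\rho\theta_\ell+(1+2\alpha)\rho^\ell$. The following is [10, Algorithm 6.2], with the inner iterates labelled by both indices.

---

**Algorithm 4.1** $\mathbf{EVISOLVE}[\varepsilon]\to\mathbf u(\varepsilon)$

1. $\mathbf u^0=\mathbf 0$, $j=0$
2. **while** $\varepsilon_j>\varepsilon$ **do**
3. $\quad\mathbf v_j^0=\mathbf u^j$
4. $\quad$**for** $\ell=0,\dots,L-1$ **do**
5. $\qquad\hat{\mathbf v}_j^\ell=\mathbf v_j^\ell+\alpha\bigl(\mathbf{RHS}[\rho^\ell\varepsilon_j]-\mathbf{APPLY}[\rho^\ell\varepsilon_j,\mathbf v_j^\ell]\bigr)$
6. $\qquad\mathbf v_j^{\ell+1}=\mathbf{PROJECT}[\rho^\ell\varepsilon_j,\hat{\mathbf v}_j^\ell]$
7. $\quad$**end for**
8. $\quad\mathbf u^{j+1}=\mathbf{COARSE}[\tfrac4{10}\varepsilon_j,\mathbf v_j^L]$; $j\leftarrow j+1$
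9. **end while**
10. **return** $\mathbf u(\varepsilon)=\mathbf u^j$

---

The target $\varepsilon$ only decides when to stop, so we regard the iterates as defined for all $j\ge0$. In the next two propositions, (4.5), $\|\mathbf u\|\le\varepsilon_0$ and Assumption 4.1 are in force. The first is the perturbation estimate of [4, 10], with errors measured directly from the fixed point.

**Proposition 4.3.** *For all $j\ge0$,*

$$\|\mathbf u-\mathbf u^j\|\le\varepsilon_j,\qquad\|\mathbf u-\mathbf v_j^\ell\|\le\theta_\ell\varepsilon_j\quad(0\le\ell\le L),\qquad\|\hat{\mathbf u}-\hat{\mathbf v}_j^\ell\|\le\theta_{\ell+1}\varepsilon_j\quad(0\le\ell<L).$$

*Proof.* Assume the first bound for some $j$; it holds for $j=0$. It is the case $\ell=0$ of the second bound. If the second bound holds for some $\ell<L$, then line 5 and (4.5) give

$$\|\hat{\mathbf u}-\hat{\mathbf v}_j^\ell\|\le\|(\mathbf I-\alpha\mathbf A)(\mathbf u-\mathbf v_j^\ell)\|+2\alpha\rho^\ell\varepsilon_j\le(\rho\theta_\ell+2\alpha\rho^\ell)\varepsilon_j\le\theta_{\ell+1}\varepsilon_j.$$

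Since $\mathbf u=\mathbf P\hat{\mathbf u}$ and $\mathbf P$ is non-expansive, line 6 gives

$$\|\mathbf u-\mathbf v_j^{\ell+1}\|\le(\rho\theta_\ell+2\alpha\rho^\ell)\varepsilon_j+\rho^\ell\varepsilon_j=\theta_{\ell+1}\varepsilon_j.$$

Finally, $\|\mathbf u-\mathbf u^{j+1}\|\le(\theta_L+\frac4{10})\varepsilon_j\le\varepsilon_{j+1}$. □

Next comes the support count, argued as in [1, 2, 11].

**Proposition 4.4.** *If $\mathbf u$ has rate $s$, then $\#\operatorname{supp}\mathbf u^j\le\bigl(5M/(3\varepsilon_j)\bigr)^{1/s}$ for all $j\ge0$.*

*Proof.* The case $j=0$ is clear. Let $N$ be the integer part of $(5M/(3\varepsilon_{j+1}))^{1/s}$. By (3.4), $\sigma_N(\mathbf u)\le\frac35\varepsilon_{j+1}=\frac3{10}\varepsilon_j$. Hence

$$\sigma_N(\mathbf v_j^L)\le\sigma_N(\mathbf u)+\|\mathbf u-\mathbf v_j^L\|\le\tfrac4{10}\varepsilon_j,$$

and line 8 keeps at most $N$ entries. □

All weak $\ell_\tau$ bounds for computed vectors come from the following lemma.

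**Lemma 4.5.** *Let $a,b\ge0$ and $\mathbf z,\mathbf z_0,\mathbf z_1,\ldots\in\ell_2$ satisfy $\|\mathbf z\|\le a\varepsilon_0$ and*

$$\|\mathbf z-\mathbf z_j\|\le a\varepsilon_j,\qquad\#\operatorname{supp}\mathbf z_j\le(b/\varepsilon_j)^{1/s}\qquad(j\ge0). \tag{4.7}$$

*Then $\|\mathbf z_j\|_{\ell^w_\tau}\le C_s\,ab$ for all $j\ge0$, where $C_s=(1+\gamma_s)2^{s+5/2}$.*

*Proof.* With $\mathbf z_i=\mathbf 0$ for $i<0$, (4.7) holds for all integer indices. Fix $j\ge0$ and $1\le n\le\#\operatorname{supp}\mathbf z_j$. Let $i$ be the largest integer with $(b/\varepsilon_i)^{1/s}\le n/2$. Then $i<j$ by (4.7), and maximality gives $\varepsilon_i=2\varepsilon_{i+1}\le2b(n/2)^{-s}$.

The vector $\mathbf z_i$ has at most $n/2$ nonzero entries. It therefore vanishes at no fewer than $n/2$ of the positions of the $n$ largest entries of $\mathbf z_j$. Consequently,

$$(n/2)^{1/2}(\mathbf z_j)_n^*\le\|\mathbf z_j-\mathbf z_i\|\le2a\varepsilon_i\le4ab\,(n/2)^{-s}.$$

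Thus $|\mathbf z_j|_{\ell^w_\tau}\le2^{s+5/2}ab$, and (3.3) with $N=0$ bounds $\|\mathbf z_j\|$. □

The condition $\|\mathbf z\|\le a\varepsilon_0$ can always be met by enlarging $a$. So every sequence that converges with error $\mathcal O(\varepsilon_j)$ and has supports of size $\mathcal O(\varepsilon_j^{-1/s})$ is bounded in $\ell^w_\tau$. We can now prove the main result.

**Theorem 4.6.** *Assume (4.5), $\|\mathbf u\|\le\varepsilon_0$ and Assumption 4.1. For every $\varepsilon>0$, **EVISOLVE** stops after finitely many steps with $\|\mathbf u-\mathbf u(\varepsilon)\|\le\varepsilon$. If $\mathbf u$ has rate $s>0$ and $1/\tau=s+1/2$, then the following hold, with constants in (1) and (2) depending only on $s$.*

1. $\#\operatorname{supp}\mathbf u(\varepsilon)\lesssim\|\mathbf u\|_{\ell^w_\tau}^{1/s}\,\varepsilon^{-1/s}$.
2. $\|\mathbf u(\varepsilon)\|_{\ell^w_\tau}\lesssim\|\mathbf u\|_{\ell^w_\tau}$.
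3. *If **RHS**, **APPLY** and **PROJECT** are $(s,p)$-admissible, the number of arithmetic and sort operations is $\mathcal O(\varepsilon^{-p/s})$ as $\varepsilon\to0$. For $p=7/4$, this is $\mathcal O(\varepsilon^{-1.75/s})$.*

*Proof.* The output is $\mathbf u^J$, where $J\ge0$ is the first index with $\varepsilon_J\le\varepsilon$. Proposition 4.3 gives the error bound. If $J=0$, the output is $\mathbf 0$ and nothing remains to be shown. So let $J\ge1$, whence $\varepsilon_J>\varepsilon/2$.

By (3.3), $M\le\gamma_s\|\mathbf u\|_{\ell^w_\tau}$. Proposition 4.4 now gives (1). Lemma 4.5 with $\mathbf z_j=\mathbf u^j$, $\mathbf z=\mathbf u$, $a=1$ and $b=5M/3$ gives (2).

For (3), we show by induction on $\ell=0,\dots,L$ that

$$\#\operatorname{supp}\mathbf v_j^\ell\lesssim\varepsilon_j^{-1/s}\qquad\text{for all }j\ge0. \tag{4.8}$$

For $\ell=0$ this is Proposition 4.4. Assume (4.8) for some $\ell<L$, and note that the tolerance in lines 5 and 6 is a fixed multiple of $\varepsilon_j$.

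By (4.8), Proposition 4.3 and Lemma 4.5, the sequence $(\mathbf v_j^\ell)_{j\ge0}$ is bounded in $\ell^w_\tau$. Admissibility of **RHS** and **APPLY** then gives $\#\operatorname{supp}\hat{\mathbf v}_j^\ell\lesssim\varepsilon_j^{-1/s}$. By Proposition 4.3 and Lemma 4.5 again, now with limit $\hat{\mathbf u}$, the sequence $(\hat{\mathbf v}_j^\ell)_{j\ge0}$ is bounded in $\ell^w_\tau$. Admissibility of **PROJECT** gives (4.8) for $\ell+1$.

We have also seen that all $3L$ calls in lines 5 and 6 of outer step $j$ have uniformly bounded input in $\ell^w_\tau$ and $m\lesssim\varepsilon_j^{-1/s}$. Each therefore costs $\mathcal O(\varepsilon_j^{-p/s})$. Since $p>1$, this bound also covers the vector additions and the sorting in line 8. The total cost is at most a constant times

$$\sum_{j<J}\varepsilon_j^{-p/s}\lesssim\varepsilon_{J-1}^{-p/s}\le\varepsilon^{-p/s}.\qquad\square$$

**Remark 4.7.** Admissibility of **RHS** forces $\mathbf f$ to have rate $s$. Unlike for operator equations, this does not follow from the rate of $\mathbf u$. Take $\mathcal J=\mathbb N$, $\mathbf A=\mathbf I$, $\alpha=\rho=1/2$, $\mathbf K=\{\mathbf v:v_n\ge0\text{ for all }n\}$ and

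$$f_1=1,\qquad f_n=-\frac1{\sqrt n\,\log n}\quad(n\ge2).$$

Then $\mathbf u=\mathbf{Pf}$ is the first unit vector $\mathbf e_1$, and **APPLY** and **PROJECT** can be carried out exactly at linear cost. However, $\sigma_N(\mathbf f)^2\ge1/\log(N+1)$ for $N\ge2$. For small $\eta$, any $\mathbf{RHS}[\eta]$ must thus return at least $\exp(\eta^{-2})-1$ entries, and the cost of **EVISOLVE** exceeds every power of $1/\varepsilon$. Hence statement (3), here and in [10], would be false if the bounds for **RHS** were required only when $\mathbf f$ happens to lie in $\ell^w_\tau$.

**Remark 4.8.** Admissibility of **PROJECT** is a hypothesis of [10, Theorem 6.11] and of Theorem 4.6(3). Whether a particular routine satisfies it is a separate question, addressed in [10, Lemmas 6.3 and 6.4]. We neither use nor reprove those lemmas. The hypothesis holds for the cone of Remark 4.7, but it cannot hold for every $\mathbf K$. Indeed, let $\mathbf K=\mathbb R\mathbf z$, where $\mathbf z$ is a unit vector with $z_1\ne0$ that does not have rate $s$. Then $\mathbf{Pe}_1=z_1\mathbf z$ cannot be approximated to accuracy $\eta$ with $\mathcal O(\eta^{-1/s})$ entries as $\eta\to0$.

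## 5. Conclusions and Outlook

Under the hypotheses of Theorem 4.6, the analysis of **EVISOLVE** consists of an error recursion, a support count and Lemma 4.5. Weak $\ell_\tau$ stability of the iterates is a consequence of their convergence and their support sizes. The support and norm of the output are controlled for every accurate projection routine, however expensive it is. To obtain the operation count for a concrete constraint, one has to verify only accuracy, output size and cost of the routines. Any reduction of the exponent $p>1$ carries over directly to the whole scheme.

## References

[1] C. Canuto, R. H. Nochetto, and M. Verani, *Adaptive Fourier-Galerkin Methods*, arXiv:1201.5648, 2012.

[2] A. Cohen, *Numerical Analysis of Wavelet Methods*, Elsevier, 2003.

[3] A. Cohen, W. Dahmen, and R. DeVore, *Adaptive Wavelet Methods for Elliptic Operator Equations: Convergence Rates*, Mathematics of Computation, 70 (2001), pp. 27–75.

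[4] ———, *Adaptive Wavelet Methods II – Beyond the Elliptic Case*, Foundations of Computational Mathematics, 2 (2002), pp. 203–245.

[5] ———, *Adaptive Wavelet Schemes for Nonlinear Variational Problems*, SIAM Journal on Numerical Analysis, 41 (2003), pp. 1785–1823.

[6] T. J. Dijkema, C. Schwab, and R. Stevenson, *An Adaptive Wavelet Method for Solving High-Dimensional Elliptic PDEs*, Constructive Approximation, 30 (2009), pp. 423–455.

[7] M. Hegland and D. Roberts, *Solving Variational Inequalities Using Wavelet Methods*, ANZIAM Journal, 52 (2011), pp. C949–C966.

[8] D. Kinderlehrer and G. Stampacchia, *An Introduction to Variational Inequalities and Their Applications*, Academic Press, 1980.

[9] G. Naldi, K. Urban, and P. Venini, *A Convergent Adaptive Wavelet-Rothe Method for Elastoplastic Hardening*, Arabian Journal for Science and Engineering, 29 (2004), pp. 17–32.

[10] M. Rometsch and K. Urban, *Adaptive Wavelet Methods for Elliptic Variational Inequalities I: Analysis*, preprint, Ulm University, 2010.

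[11] R. Stevenson, *Adaptive Wavelet Methods for Solving Operator Equations: An Overview*, in Multiscale, Nonlinear and Adaptive Approximation, Springer, 2009, pp. 543–597.
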